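# Who Gains from Banning the Box? A Short Proof of the Patty–Penn Welfare Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patty and Penn study a hiring game with a fixed wage, two costs of qualification, and a three-outcome test. Comparing Pareto efficient equilibria, they find that hiding an applicant's group can help both sides of the market, hurt both, or help either at the other's expense. This article gives a short, self-contained proof of their full classification. The efficient equilibrium is the last point on the employer's best-response path at which qualification is worthwhile, or the origin if there is none. The employer's payoff there is affine in the group's potential on each side of one threshold, so the effect of the policy reduces to a single term. The proof covers all boundary cases. It also corrects a transposed statement in the 2022 version of their paper and identifies the boundaries at which strict preferences become ties.

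## 1 Introduction

An employer who knows an applicant's group can use that knowledge to interpret ambiguous evidence. Applicants anticipate this when they decide whether to acquire skills. A "ban the box" (BTB) policy, which hides a trait such as a criminal record, can therefore change both who is hired and who is qualified.

Patty and Penn (2022, 2023) determine who gains from BTB in a stylized model of this interaction. Their main result classifies its welfare effects when the Pareto efficient equilibrium is played. It comprises their Propositions 2–6 and Corollaries 1–3, and rests on the list of equilibria in their Proposition 1. This article proves all of these, with the corrections recorded in Remark 1. References to their numbering and wording are to the 2022 version.

### 1.1 Incentives, Order, and Averages

The only earlier proof I know is the authors' own. It solves the game on six parameter regions, ranks equilibria by computing payoff differences, proves a lemma on mixed-equilibrium payoffs, and then makes five separate welfare comparisons. Two observations replace these steps.

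1. **Equilibria lie on one increasing path.** Along it, the employer's equilibrium payoff depends only on how many workers qualify, and a worker's only on how leniently the employer hires. One argument therefore ranks the equilibria and finds the best, for all parameter values (Proposition 1).
2. **BTB averages an affine function.** A group on the same side of the hiring threshold as the whole population cancels from the employer's comparison. At most one term remains (Theorem 1).

The only case distinctions left are entries in a four-row table. No worker's equilibrium payoff needs to be evaluated.

### 1.2 Related Models

The model, its thresholds, the typology of tests, and the economic conclusions are due to Patty and Penn, who build on Phelps (1972), Arrow (1973), and Coate and Loury (1993).

The tools used here are also familiar. Coate and Loury describe equilibria as intersections of two curves relating the hiring standard to the qualified share, and note that equilibria can be Pareto ranked. Finding an extreme equilibrium as the last point satisfying an inequality follows Tarski (1955) and Milgrom and Roberts (1994). Valuing information by comparing a function at an average with the average of the function is standard in information design (Kamenica and Gentzkow 2011). My contribution is to combine these ideas into a shorter proof. No result from any of these papers is assumed.

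## 2 A Moral Hazard Model

I begin with one group of workers. The parameters satisfy

$$0<c_L<w<c_H,\qquad B>w,\qquad p,\phi_0,\phi_1\in(0,1).$$

**The Worker.** The worker, $W$, privately learns a cost $c$, which is $c_L$ with probability $p$ and $c_H$ otherwise. The number $p$ is the group's **potential**. The worker then chooses to qualify ($q=1$) or not ($q=0$).

**The Test.** A qualified worker scores $\theta=3$ with probability $\phi_1$. An unqualified worker scores $\theta=1$ with probability $\phi_0$. In all remaining cases the score is $\theta=2$.

**The Employer.** The employer, $E$, sees only $\theta$ and chooses to hire ($h=1$) or not ($h=0$).

**Payoffs.** The worker receives $wh-cq$ and the employer receives $(Bq-w)h$. "Equilibrium" means sequential equilibrium.

### 2.1 Equilibrium Analysis

A high-cost worker never qualifies, because $c_H>w$. Scores 1 and 3 reveal $q$, so $E$ rejects at 1 and hires at 3. A strategy profile is therefore a pair

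$$x=\Pr[q=1]\in[0,p],\qquad \eta=\Pr[h=1\mid\theta=2]\in[0,1].$$

**Equilibrium Hiring.** Define

$$a=(B-w)\phi_1,\qquad d=(B-w)(1-\phi_1)+w(1-\phi_0),\qquad p^*=\frac{w(1-\phi_0)}{d}.$$

Here $a,d>0$, and $p^*\in(0,1)$ is Patty and Penn's **hiring threshold** $p_E^*$. The employer's expected payoff is

$$U(x,\eta)=ax+\eta\big[(B-w)(1-\phi_1)x-w(1-\phi_0)(1-x)\big]=ax+d\,\eta\,(x-p^*).\tag{1}$$

Score 2 has positive probability under every profile, so sequential rationality there says exactly that $\eta$ maximizes (1):

$$\eta=0\ \text{ if }x<p^*,\qquad \eta=1\ \text{ if }x>p^*.\tag{E}$$

The profiles satisfying (E) form a path, which I call the **staircase**. If $p<p^*$, it is the segment from $(0,0)$ to $(p,0)$. If $p\ge p^*$, it is

$$(0,0)\to(p^*,0)\to(p^*,1)\to(p,1).$$

In both cases the coordinates weakly increase along the path, only the origin has $x=0$, and the endpoint has $x=p$.

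**Equilibrium Qualification.** A worker with cost $c$ who best responds to $\eta$ receives

$$v_c(\eta)=\max\big\{\,w(1-\phi_0)\eta,\ \ w\phi_1+w(1-\phi_1)\eta-c\,\big\},\tag{2}$$

where the two entries correspond to $q=0$ and $q=1$. For a low-cost worker, the second entry minus the first is

$$\Delta(\eta)=(1-\eta)(w\phi_1-c_L)+\eta\,(w\phi_0-c_L).$$

The worker's optimality condition is thus

$$x=0\ \text{ if }\Delta(\eta)<0,\qquad x=p\ \text{ if }\Delta(\eta)>0.\tag{W}$$

The equilibria are the points of the staircase that satisfy (W). Proofs of the numbered results appear in Appendix A.

**Proposition 1.** *In equilibrium, $E$'s payoff is a strictly increasing function of $x$ alone, and each worker type's payoff is a strictly increasing function of $\eta$ alone. The last point of the staircase with $\Delta(\eta)\ge0$, or the origin if there is no such point, is an equilibrium and Pareto dominates every other equilibrium.*

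I call this point the **efficient equilibrium**. Write $k=c_L/w$, so that $\Delta(0)$ has the sign of $\phi_1-k$ and $\Delta(1)$ has the sign of $\phi_0-k$. When $\phi_0\ne\phi_1$, the affine function $\Delta$ has the unique root

$$\eta_M=\frac{\phi_1-k}{\phi_1-\phi_0}.$$

The efficient equilibrium can now be read off the staircase.

- For $p<p^*$, it is $(p,0)$ if $\Delta(0)\ge0$, and the origin otherwise.
- For $p\ge p^*$, it is $(p,1)$ if $\Delta(1)\ge0$, it is $(p^*,\eta_M)$ if $\Delta(0)\ge0>\Delta(1)$, and it is the origin otherwise.

Table 1 records these as $L(p)$ and $H(p)$. Treating both as formulas defined for every $p$, let

$$J(p)=U(H(p))-U(L(p)).$$

Substitution in (1) gives the last column, where

$$p^\circ=\frac{d\,p^*}{a+d}=\frac{w(1-\phi_0)}{B-w\phi_0}\in(0,p^*).$$

| Test | Parameters | $L(p)$, played if $p<p^*$ | $H(p)$, played if $p\ge p^*$ | $J(p)$ |
|---|---|---|---|---|
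| Uninformative | $\phi_0,\phi_1<k$ | $(0,0)$ | $(0,0)$ | $0$ |
| Uniformly informative | $\phi_0,\phi_1\ge k$ | $(p,0)$ | $(p,1)$ | $d(p-p^*)$ |
| Positively informative | $\phi_1\ge k>\phi_0$ | $(p,0)$ | $(p^*,\eta_M)$ | $a(p^*-p)$ |
| Negatively informative | $\phi_0\ge k>\phi_1$ | $(0,0)$ | $(p,1)$ | $(a+d)(p-p^\circ)$ |

*Table 1: The Efficient Equilibrium $(x,\eta)$*

The staircase also gives Patty and Penn's list of all equilibria (their Proposition 1), although the welfare analysis does not need it.

**Corollary 1.** *Suppose $p\ne p^*$ and $\phi_0,\phi_1\ne k$. The equilibria are exactly the following.*

1. *Zero qualification: $(0,0)$, if $\phi_1<k$.*
2. *Mixed: $(p^*,\eta_M)$, if $p>p^*$ and $k$ lies between $\phi_0$ and $\phi_1$.*
3. *Full qualification: $(p,0)$, if $p<p^*$ and $\phi_1>k$; and $(p,1)$, if $p>p^*$ and $\phi_0>k$.*

*When several exist, $E$ and both worker types strictly prefer those later in the list.*

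## 3 Market Heterogeneity: Two Groups

Now let the worker belong to group $g\in\{1,2\}$ with probability $\gamma_g>0$, where $\gamma_1+\gamma_2=1$. The groups differ only in their potentials, $1>p_1\ge p_2>0$. The **population potential** is $\bar p=\gamma_1p_1+\gamma_2p_2$. Let $x_g\in[0,p_g]$ be the qualified share of group $g$.

**With the Box.** The employer sees $g$ and chooses a separate $\eta$ for each group. Conditions (E) and (W) apply group by group. By Proposition 1, the profile in which each group plays its own efficient equilibrium Pareto dominates every other equilibrium.

**Without the Box.** The employer must use a common $\eta$. Put $x=\gamma_1x_1+\gamma_2x_2$, which ranges over $[0,\bar p]$. Since $U$ is affine in $x$, the employer receives $U(x,\eta)$ and obeys (E). Moreover, $x=0$ exactly when both $x_g=0$, and $x=\bar p$ exactly when both $x_g=p_g$. So (W) holds in both groups exactly when it holds for $x$ with potential $\bar p$.

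Thus $(x_1,x_2,\eta)$ is an equilibrium under BTB if and only if $(x,\eta)$ is an equilibrium of the one-group game with potential $\bar p$. By (1) and (2), the division of $x$ between the groups affects no equilibrium payoff.

## 4 Banning the Box

Let $\hat\eta$ be the second coordinate of $H$ in Table 1. It does not depend on $p$.

**Theorem 1.** *In the two-group model, compare the efficient equilibria with and without the box.*

1. *If $p_1<p^*$, or $p_2\ge p^*$, or the test is uninformative, then the efficient profile with the box remains an efficient equilibrium under BTB, and no payoff changes.*
2. *If $p_2<p^*\le\bar p$, then BTB changes $E$'s payoff by $\gamma_2J(p_2)$. A group 2 worker with cost $c$ gains $v_c(\hat\eta)-v_c(0)$. Payoffs in group 1 are unchanged.*
3. *If $\bar p<p^*\le p_1$, then BTB changes $E$'s payoff by $-\gamma_1J(p_1)$. A group 1 worker with cost $c$ loses $v_c(\hat\eta)-v_c(0)$. Payoffs in group 2 are unchanged.*

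The three parts cover all parameter values. The first contains Patty and Penn's Corollaries 1 and 2.

## 5 BTB and Social Welfare

Their remaining results are the signs of the quantities in Theorem 1.

**Corollary 2.** *Suppose $p_1\ge p^*>p_2$. Table 2 gives the effect of BTB on efficient equilibrium payoffs. A group not named in a cell is indifferent. Gains and losses are strict, except that those marked † are ties exactly when $p_1=p^*$, and those marked ‡ are ties exactly when $\phi_1=k$.*

*In particular, there are parameters at which BTB strictly helps both $E$ and $W$ ex ante, strictly hurts both, or strictly helps either one while strictly hurting the other.*

| Test | High population potential, $\bar p\ge p^*$ | Low population potential, $\bar p<p^*$ |
|---|---|---|
| Uniformly informative | $E$ loses; group 2 gains [Cor. 3] | $E$ loses†; group 1 loses [Cor. 3] |
| Positively informative | $E$ gains; group 2 gains‡ [Prop. 3] | $E$ gains†; group 1 loses‡ [Prop. 2] |
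| Negatively informative | $E$'s change has the sign of $p_2-p^\circ$; group 2 gains [Props. 5, 6] | $E$ loses; group 1 loses [Prop. 4] |

*Table 2: Welfare Effects of BTB (brackets refer to Patty and Penn 2022)*

The efficient equilibrium with the box is best for every player. Hence a player who gains in Table 2 does better under BTB than in *any* equilibrium with the box, as Patty and Penn's definition of Pareto dominance requires.

**Remark 1.** Table 2 departs from the statements printed in the 2022 version in two ways. I have not checked whether the journal version revises them.

First, their Proposition 2 says that $E$ prefers the box and $W$ prefers the ban. The roles are transposed: their introduction, their welfare discussion, and the calculations in their proof agree with Table 2. For a numerical check, take

$$B=2,\quad w=1,\quad c_L=\tfrac12,\quad (\phi_0,\phi_1)=(\tfrac14,\tfrac34),\quad (p_1,p_2)=(\tfrac78,\tfrac18),\quad \gamma_1=\tfrac12.$$

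Then $p^*=3/4$ and $\bar p=\eta_M=1/2$. BTB raises $E$'s payoff from $21/64$ to $24/64$. It lowers a group 1 worker's payoff from $3/8$ to $1/4$ (low cost) or $0$ (high cost).

Second, some of their hypotheses include boundaries at which a preference is only weak. These are $p_1=p^*$ in their Corollary 3 and Proposition 2, $\phi_1=k$ in their Propositions 2 and 3, and $p_2=p^\circ$ in their Proposition 6, whose proof allows for the tie.

## 6 Discussion, Extensions, and Conclusions

**More Groups.** Section 3 and the cancellation in the proof of Theorem 1 apply unchanged to any finite number of groups that differ only in potential. BTB then changes the employer's payoff by

$$\sum_{g:\,p_g<p^*}\gamma_gJ(p_g)\quad\text{if }\bar p\ge p^*,\qquad\qquad -\sum_{g:\,p_g\ge p^*}\gamma_gJ(p_g)\quad\text{if }\bar p<p^*.$$

**Concluding Thoughts.** Table 1 shows why the employer's attitude toward the box depends on the test. With a uniformly informative test, the employer's payoff is $ap+d\max\{p-p^*,0\}$. This is convex in $p$, so pooling groups cannot help. With a positively informative test it is $a\min\{p,p^*\}$, which is concave, so pooling cannot hurt. With a negatively informative test it jumps upward at $p^*$, and pooling can do either.

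## Appendix A: Proofs

**Proof of Proposition 1.** In equilibrium, $E$ receives

$$\max_{\eta\in[0,1]}U(x,\eta)=ax+d\max\{x-p^*,0\},$$

which is strictly increasing in $x$. A worker receives $v_c(\eta)$, a maximum of two strictly increasing functions of $\eta$. So of two distinct equilibria, the one later on the staircase Pareto dominates the other.

If $\Delta<0$ on the whole staircase, then (W) holds at the origin and nowhere else. Otherwise, by continuity, there is a last point with $\Delta\ge0$. Either it is the endpoint, where $x=p$, or $\Delta=0$ there. In both cases it satisfies (W). Every later point has $x>0$ and $\Delta<0$, and so violates (W). ∎

**Proof of Corollary 1.** Since $p\ne p^*$, only the endpoint of the staircase has $x=p$. By (W), the equilibria are therefore the origin if $\Delta<0$ there, any point with $\Delta=0$, and the endpoint if $\Delta>0$ there. As $\Delta(0)$ and $\Delta(1)$ are nonzero, a zero occurs only in the interior of the vertical segment, and it occurs exactly when that segment exists and $\Delta(0),\Delta(1)$ have opposite signs. This gives the list. Coexisting equilibria increase strictly in both coordinates down the list, so Proposition 1 gives the ranking. ∎

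**Proof of Theorem 1.** Let $C\in\{L,H\}$ be the column of Table 1 selected by $\bar p$, and let $C_g$ be the column selected by $p_g$. By Section 3, the outcome under BTB is $C(\bar p)$, and the outcome for group $g$ with the box is $C_g(p_g)$.

In every entry of these columns, $\eta$ is constant and $x$ is affine in $p$. By (1), $U(C(p))$ is then affine in $p$. The change in $E$'s payoff is therefore

$$U(C(\bar p))-\sum_g\gamma_g\,U(C_g(p_g))=\sum_g\gamma_g\big[\,U(C(p_g))-U(C_g(p_g))\,\big].$$

This is an identity between formulas, and does not require $C(p_g)$ to be feasible for group $g$.

A group with $C_g=C$ contributes zero. It also faces the same $\eta$ as before, so its payoffs are unchanged by (2). In part 1 this holds for both groups, and their profiles with the box average to $C(\bar p)$, so they form an efficient equilibrium under BTB.

In part 2, only group 2 changes column, from $L$ to $H$. It contributes $\gamma_2J(p_2)$, and its $\eta$ moves from $0$ to $\hat\eta$. In part 3, only group 1 changes column, from $H$ to $L$. It contributes $-\gamma_1J(p_1)$, and its $\eta$ moves from $\hat\eta$ to $0$. The changes in workers' payoffs follow from (2). ∎

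**Proof of Corollary 2.** The employer's signs follow from Theorem 1 and the last column of Table 1, using $p_2<p^*\le p_1$ and $p^\circ<p^*$. For the workers, $v_c(\hat\eta)>v_c(0)$ exactly when $\hat\eta>0$. In the three rows of Table 2, this fails only when the test is positively informative and $\phi_1=k$.

For the last claim, fix any of the three kinds of test, with $\phi_1\ne k$. Any $p_1\in(p^*,1)$ and $p_2\in(0,p^*)$ are admissible, and a suitable $\gamma_1$ puts $\bar p$ on either side of $p^*$. So every cell occurs without ties. The positively informative row, the upper left cell, and the lower right cell give the four patterns. ∎

## References

Arrow, Kenneth J. 1973. "The Theory of Discrimination." In *Discrimination in Labor Markets*, ed. Orley Ashenfelter and Albert Rees, 3–33. Princeton University Press.

Coate, Stephen, and Glenn C. Loury. 1993. "Will Affirmative-Action Policies Eliminate Negative Stereotypes?" *American Economic Review* 83(5):1220–1240.

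Kamenica, Emir, and Matthew Gentzkow. 2011. "Bayesian Persuasion." *American Economic Review* 101(6):2590–2615.

Milgrom, Paul, and John Roberts. 1994. "Comparing Equilibria." *American Economic Review* 84(3):441–459.

Patty, John W., and Elizabeth Maggie Penn. 2022. "Ban The Box? Information, Incentives, and Statistical Discrimination." arXiv:2208.08348.

Patty, John W., and Elizabeth Maggie Penn. 2023. "Ban the Box? Information, Incentives, and Statistical Discrimination." *Quarterly Journal of Political Science* 18(4):513–542.

Phelps, Edmund S. 1972. "The Statistical Theory of Racism and Sexism." *American Economic Review* 62(4):659–661.

Tarski, Alfred. 1955. "A Lattice-Theoretical Fixpoint Theorem and Its Applications." *Pacific Journal of Mathematics* 5(2):285–309.
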